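# Evolutionary Multitasking by Online Mixture Reweighting: The Information Cost of Smooth Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Related optimization tasks ought to be cheaper to solve together than apart. Evolutionary multitasking pursues this saving through learned mixtures of search distributions, but has lacked a general account of how large the saving can be and whether it survives the presence of unrelated tasks. We give such an account for unconstrained smooth strongly convex tasks with known curvature bounds, condition number at most $\kappa$, and a test for reaching the target. Suppose that a probabilistic model, of any form, proposes $\Delta$-optimal solutions for a whole group of tasks with probability $p$. We show that $O(\kappa\log(1/p))$ expected fitness comparisons in total suffice to find $2\Delta$-optimal solutions for the group. The bound has no further dependence on the dimension, and holds for all groups at once, whatever the remaining tasks are. It is worst-case optimal among algorithms that ask yes/no questions about fitness values, provided that $\kappa$, $1/p$, and the dimension are large enough. As a consequence, one algorithm competes with any countable library of rank-based solvers, and the optimal cost of a random group of tasks is given by its joint rate-distortion function. Both statements hold up to a factor $O(\kappa)$ in cost, a factor of two in accuracy, and an additive term for naming the solver or group. Computation is unrestricted in general, but a variant takes polynomial time per step for Gaussian mixtures.**

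***Index Terms*—Black-box complexity, evolutionary multitasking, mixture models, negative transfer, rate-distortion theory.**

## I. Introduction

Whatever an optimizer learns about one problem may shorten its work on another. Evolutionary multitasking builds on this idea by placing several tasks in one search space and letting them exchange information during the search [1]. The exchange can also mislead, which is known as *negative transfer*. In MFEA-II, Bali, Ong, Gupta, and Tan [2] describe the exchange as sampling from a mixture of search distributions, and fit the mixture coefficients online by maximum likelihood. They prove convergence in an infinite-population model and show that the fit minimizes a Kullback–Leibler (KL) divergence.

These results leave the motivating questions open. They do not say how many evaluations relatedness can save, or how a divergence between distributions translates into evaluations. Nor do they say whether a group of related tasks keeps its advantage when it is hidden among unrelated ones.

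In this paper, we answer these questions for smooth strongly convex tasks with known curvature bounds and a target test, up to the condition number $\kappa$ and a factor of two in accuracy. We keep the mixture model but change its use. If a model gives good solutions probability $p$, sampling from it takes $1/p$ trials on average. We instead query the *geometric median* of the model and let a single fitness comparison reweight all of it. Our contributions are threefold.

1) For every model and every group of such tasks, the group is solved with $O(\kappa\log(1/p))$ expected comparisons, where $p$ is the probability of good solutions for the entire group (Theorem 1). The algorithm is not told the group, and the other tasks are arbitrary. For Gaussian mixtures, a closed-form variant attains the same order, with logarithmically many extra steps per task (Theorem 2).
2) Every solver based on yes/no questions, including MFEA-II, can be turned into a model. One algorithm therefore competes with a whole library of solvers, at an additive cost logarithmic in the inverse weight of each (Theorem 3). For random tasks, we bound the optimal cost from both sides by a joint rate-distortion function, and bound the penalty for a wrong model by a KL divergence (Theorem 4).
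3) The order $\kappa\log(1/p)$ is worst-case optimal for yes/no questions about fitness values, when $\kappa\ge128$, $1/p\ge\kappa^5$, and the dimension is at least $5\kappa^2\ln(1/p)$ (Theorem 5). Thus the usual acceleration from $\kappa$ to $\sqrt\kappa$ is impossible for general transfer.

The paper proceeds as follows. Section II reviews related work, and Section III sets up the tasks and models. Section IV presents the algorithms and their guarantees. Section V establishes the limits of transfer. Section VI works out examples, including two multimodal benchmarks, and Section VII concludes.

## II. Background and Related Work

Adaptive mixtures were developed for sequential transfer in [3] and for multitasking in [2]. Bai *et al.* [4] proved faster convergence for a multitask gradient descent and carried the idea over to evolution strategies. Scott and De Jong [5] gave no-free-lunch theorems and first complexity results for transfer. Xue *et al.* [6] gave conditions under which the gain from a transfer is nonnegative or positive. Runtime analyses of multitasking cover OneMax, LeadingOnes, and Jump [7], and submodular problems with a shared objective [8]. These works treat particular algorithms or particular forms of similarity, whereas we allow arbitrary dependence between the solutions of the tasks.

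General bounds for comparison-based convex optimization grow at least linearly with the dimension [9]–[11]. Better bounds are known under sparsity [12] or with hints about the gradient [13]. In an abstract model of warm starts, using $M$ predictions costs a factor of order $M$, which is unavoidable without further structure [14]. Closest in spirit to our results are the bounds for arbitrary priors in compressed sensing [15] and in binary search [16]. There, the measurements are known functions of the hidden solution, up to noise. Here they also depend on an unknown landscape, which the model need not describe. We know of no earlier bound of order $\kappa\log(1/p)$ for an arbitrary model, even for one task.

Several ingredients are borrowed. Median queries with multiplicative updates appear in search on graphs [17]. Leaving irrelevant hypotheses untouched is the specialists technique [18]. Exponential weights with a quadratic penalty and a tilted average are used in MetaGrad [19], and the sign of a mirrored comparison estimates the gradient direction in [10]. Counting comparison outcomes is a standard source of lower bounds [20]. The link between code length and the probability of a distortion ball comes from rate-distortion theory [21].

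## III. Overview of Mixture Models Over Groups of Tasks

### A. Unified Search Space

Consider $K$ minimization tasks with Borel objectives $f_1,\dots,f_K$ on $\mathbb R^D$. Task $k$ has a Borel *target set* $B_k$, and is solved once a point of $B_k$ is found. As with the success thresholds used in [2], the algorithm can test whether a point meets the target. Each task also has a Borel *elite set* $G_k\subseteq B_k$, which serves to measure the quality of a model. We drop the index $k$ when discussing one task.

*Definition 1 (Regular Task):* A task is *regular* with parameters $(m,L,\beta,\Delta)$, where $m,\Delta>0$, if $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and

$$\beta-2\Delta\le\min f\le\beta-\Delta,\qquad B=\{f\le\beta\},\qquad G=\{f\le\beta-\Delta\}.\tag{1}$$

We write $\kappa=L/m$ and $h(x)=f(x)-\beta+\Delta$.

The main case is $\min f=\beta-2\Delta$. Then $G$ consists of the $\Delta$-optimal points and $B$ of the $2\Delta$-optimal points.

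### B. Knowledge Sharing via Joint Models

A *group* is a nonempty set $S\subseteq\{1,\dots,K\}$. A *proposal* for $S$ is a tuple $(y_k)_{k\in S}\in(\mathbb R^D)^S$. Let $\mathcal Y$ be the disjoint union of these spaces over all groups, and let $\mathcal Y_k$ consist of the proposals that include task $k$.

A *model* is any Borel measure $\mu$ on $\mathcal Y$ of mass at most one. With $G_S=\prod_{k\in S}G_k$, the *description length* of $S$ is

$$\ell(S)=-\ln\mu(G_S).\tag{2}$$

The offspring mixture of [2] for task $k$ is a model carried by the group $\{k\}$. Larger groups allow a model to express that optima are related without knowing where any of them lies. Mixing is cheap on this scale: if $\mu=\sum_i\alpha_i\mu_i$, then

$$\ell(S)\le-\ln\mu_i(G_S)+\ln(1/\alpha_i)\quad\text{for every }i.\tag{3}$$

### C. What Does One Comparison Reveal?

Fix a mutation strength $\sigma>0$. At a point $x$, draw $v\sim\mathcal N(0,I_D)$ and put

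$$s=\begin{cases}+1&\text{if }f(x+\sigma v)\le f(x-\sigma v)\\-1&\text{otherwise}\end{cases}\qquad b(x)=\mathbb E[sv].\tag{4}$$

For any random sign $s$, we have $\|\mathbb E[sv]\|\le\sqrt{2/\pi}<1$.

*Definition 2 (Guided Task):* For $\gamma>0$, a task is *$\gamma$-guided* at mutation strength $\sigma$ if $\langle b(x),y-x\rangle\ge\gamma\|y-x\|$ for all $x\notin B$ and $y\in G$.

This property does not require convexity, and is unchanged by strictly increasing transformations of $f$.

*Lemma 1:* For a regular task, let $\sigma\le2^{-14}\sqrt{m\Delta}/(LD\kappa^2)$. Then for all $x\notin B$ and $y\in G$,

$$\langle b(x),y-x\rangle\ge\frac{h(x)+\frac m2\|y-x\|^2}{4\sqrt{Lh(x)}}\ge\frac{\|y-x\|}{\sqrt{8\kappa}}.\tag{5}$$

*Proof:* Write $g=\nabla f(x)$, $d=\|y-x\|$, and $h=h(x)>\Delta$. Strong convexity gives

$$-\langle g,y-x\rangle\ge h+md^2/2\ge d\sqrt{2mh},$$

so $\|g\|\ge\sqrt{m\Delta}$. Smoothness and (1) give $\|g\|^2\le2L(f(x)-\min f)\le2L(h+\Delta)\le4Lh$. Hence $\hat g=g/\|g\|$ satisfies

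$$-\langle\hat g,y-x\rangle\ge\frac{h+md^2/2}{2\sqrt{Lh}}\ge\frac d{\sqrt{2\kappa}}.\tag{6}$$

The difference $f(x+\sigma v)-f(x-\sigma v)$ is within $L\sigma^2\|v\|^2/2$ of $2\sigma\langle g,v\rangle$. Thus $s=-\operatorname{sign}\langle\hat g,v\rangle$ outside the event

$$\mathcal E=\{|\langle\hat g,v\rangle|\le\xi\|v\|^2\},\qquad\xi=\frac{L\sigma}{4\|g\|}\le\frac{2^{-16}}{D\kappa^2}.$$

With $t=2^{-8}/\kappa$, the bound on the normal density and Markov's inequality yield $\Pr(\mathcal E)\le t+\xi D/t\le2t$. Since $\mathbb E[\operatorname{sign}\langle\hat g,v\rangle\,v]=\sqrt{2/\pi}\,\hat g$, the Cauchy–Schwarz inequality, applied in each direction, gives

$$\big\|b(x)+\sqrt{2/\pi}\,\hat g\big\|\le2\sqrt{\Pr(\mathcal E)}\le\frac1{4\sqrt{2\kappa}}.$$

By (6), $\langle b(x),y-x\rangle$ is therefore at least $\sqrt{2/\pi}-1/4>1/2$ times the left side of (6). ■

From now on, regular tasks use $\sigma$ as in Lemma 1 and $\gamma=1/\sqrt{8\kappa}$. Constants are not optimized.

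## IV. Knowledge Transfer via Online Mixture Reweighting

### A. Theoretical Foundations of Reweighting

Our algorithms maintain an unnormalized measure $w$ on $\mathcal Y$, initially $\mu$. A *reweighting step* first chooses, on the basis of the past, a task $k$ and Borel functions $\theta:\mathbb R^D\to\mathbb R^D$ and $\psi:\mathbb R^D\to\mathbb R$ with $\psi\ge\|\theta\|^2$. It then draws a fresh $v\sim\mathcal N(0,I_D)$, obtains a sign $s$, and sets

$$w(dy)\leftarrow\exp\big(s\langle v,\theta(y_k)\rangle-\psi(y_k)\big)\,w(dy)\quad\text{on }\mathcal Y_k.\tag{7}$$

Other proposals keep their weights. Transfer occurs because (7) changes the weight of a whole tuple in response to a comparison on one of its tasks.

Let $b=\mathbb E[sv\mid\text{past}]$. We call the step *balanced* if

$$\int_{\mathcal Y_k}\langle b,\theta(y_k)\rangle\,e^{-\psi(y_k)}\,w(dy)\le0,\tag{8}$$

and say that it has *gain* $r>0$ if

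$$\langle b,\theta(y)\rangle\ge3\psi(y)+r\quad\text{for all }y\in G_k.\tag{9}$$

The integrand in (8) is bounded. The multiplier in (7) lies in $(0,e^{\|v\|^2/4}]$, so $w$ stays finite and keeps its null sets.

*Lemma 2:* Let $s$ be any random sign, jointly distributed with $v\sim\mathcal N(0,I_D)$, and let $b=\mathbb E[sv]$. For every vector $\theta$,

$$\mathbb E\,e^{s\langle v,\theta\rangle}\le e^{\|\theta\|^2}+\langle b,\theta\rangle.$$

*Proof:* Since $e^{-a}\ge1-a$, we have $e^a\le a-1+(e^a+e^{-a})$. For $a=s\langle v,\theta\rangle$, the parenthesis does not depend on $s$ and has mean $2e^{\|\theta\|^2/2}$. Now use $2z-1\le z^2$. ■

*Lemma 3:* Suppose that all steps are balanced, and that every step on a task $k\in S$ has gain $r_k$. Let $N_k$ be the total number of steps on task $k$. Then

$$\mathbb E\exp\Big(\frac12\sum_{k\in S}r_kN_k\Big)\le e^{\ell(S)/2}.\tag{10}$$

*Proof:* We may assume $\mu(G_S)>0$. After $t$ steps, let $Z_t=w(\mathcal Y)$ and $W_t=w(G_S)$, and let $A_t$ be the sum of the gains of the steps made on tasks in $S$. These quantities are frozen if the run ends.

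By Lemma 2, the multiplier in (7) has conditional mean at most $1+\langle b,\theta\rangle e^{-\psi}$. Integrating and using (8) shows that $Z_t$ is a supermartingale. Hence $\mathbb EW_t\le\mathbb EZ_t\le1$.

A step on a task outside $S$ changes neither $W_t$ nor $A_t$. Consider a step on $k\in S$. At any point of $G_k$, (9) implies $3\psi\le\|\theta\|\le\sqrt\psi$. So $\psi\le1/9$ there, and $e^{2\psi}\le1+3\psi$. By Lemma 2 applied to $-\theta$, the *reciprocal* of the multiplier has conditional mean at most

$$e^\psi\big(e^{\|\theta\|^2}-\langle b,\theta\rangle\big)\le e^{2\psi}-\langle b,\theta\rangle\le1-r_k\le e^{-r_k}.\tag{11}$$

The ratio $W_{t+1}/W_t$ is the average of the multiplier over $G_S$, weighted by the current $w$. By Jensen's inequality, $W_t/W_{t+1}$ is at most the corresponding average of the reciprocal. Thus (11) shows that $e^{A_t}/W_t$ is a supermartingale. By the Cauchy–Schwarz inequality,

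$$\mathbb E\,e^{A_t/2}\le(\mathbb EW_t)^{1/2}\big(\mathbb E[e^{A_t}/W_t]\big)^{1/2}\le W_0^{-1/2}=e^{\ell(S)/2}.$$

Monotone convergence as $t\to\infty$ proves (10). ■

### B. The Basic Algorithm

The vector $b$ in (8) is unknown, so we choose a query point at which (8) holds for every $b$.

A *geometric median* of a finite measure $\nu$ on $\mathbb R^D$ is a minimizer of $x\mapsto\int(\|y-x\|-\|y\|)\,\nu(dy)$. This function is convex and continuous, and is coercive unless $\nu=0$. We take the minimizer $x$ of least norm. Put $u(y)=(y-x)/\|y-x\|$ for $y\ne x$. The optimality condition at $x$ reads $\|\int_{y\ne x}u\,d\nu\|\le\nu(\{x\})$. We can therefore define $u(x)$ so that

$$\|u\|\le1\ \text{everywhere},\qquad\int u\,d\nu=0.\tag{12}$$

**Algorithm 1** Multitasking by Median Reweighting

```
1  w ← μ;
2  while some task is unsolved do
3      Select an unsolved task k, by any rule that depends on the past;
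4      x ← geometric median of the k-th marginal of w on Y_k,
           with u as in (12);
5      if x ∈ B_k then mark task k as solved;
6      else
7          Draw v and obtain s from the comparison (4) on f_k;
8          Apply (7) with θ = (γ_k/6)·u and ψ = (γ_k/6)²;
```

Selecting each unsolved task once per generation gives multitasking with equal resources. Finishing the tasks one after another gives sequential transfer. Our main result covers both.

*Theorem 1:* Run Algorithm 1 with any model and any selection rule, and let $N_k$ be the total number of comparisons on task $k$. Let $S$ be any group in which each task $k$ is $\gamma_k$-guided. The other tasks are arbitrary. Then, for every $\delta\in(0,1)$,

$$\mathbb E\sum_{k\in S}\gamma_k^2N_k\le12\,\ell(S),\qquad\Pr\Big(\sum_{k\in S}\gamma_k^2N_k>12\,\ell(S)+24\ln\frac1\delta\Big)\le\delta.\tag{13}$$

In particular, if the tasks in $S$ are regular, then

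$$\mathbb E\sum_{k\in S}\frac{N_k}{\kappa_k}\le96\,\ell(S).\tag{14}$$

*Proof:* Since $\psi$ is constant, (12) makes every step balanced, whatever the objective. A step on $k\in S$ occurs only when $x\notin B_k$. For $y\in G_k$, Definition 2 then gives

$$\langle b,\theta(y)\rangle\ge\gamma_k^2/6=3\psi+\gamma_k^2/12.$$

So Lemma 3 applies with $r_k=\gamma_k^2/12$. Jensen's and Markov's inequalities turn (10) into (13), and Lemma 1 gives (14). ■

Every selection of a task either solves it or makes a comparison. Hence, if $\ell(S)<\infty$ and no unsolved task is neglected forever, each $k\in S$ is almost surely solved, after at most $3N_k+1$ evaluations.

### C. Can Unrelated Tasks Do Harm?

Suppose that a probability measure $\mu_S$ on $(\mathbb R^D)^S$ is given for each group. Combine these as

$$\mu=\sum_S\pi_S\mu_S,\qquad\pi_S=\frac1{K\binom K{|S|}},\qquad c(S)=\ln\frac1{\pi_S}\le2|S|\ln K.\tag{15}$$

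By (3), every group keeps the guarantee it would have if it were run alone with $\mu_S$, except that $c(S)$ is added to its description length. For a single task, the addition is $2\ln K$. This compares guarantees rather than realized running times. Section V compares them with the cost of the best possible solver.

Models can also be learned during the run, as in [2]. Start with mass less than one, and add measures computed from past data while keeping the total mass supplied at most one. In the proof of Lemma 3, $Z_t$ plus the unspent mass is then a supermartingale, and additions can only increase $W_t$. If $\nu$ is added at a stopping time, restarting the second supermartingale there gives $\mathbb E[(\nu(G_S)e^{A})^{1/2}]\le1$, where $A$ is the gain collected afterward. The tail bound in (13) thus holds for the later comparisons, with $-\ln\nu(G_S)$ in place of $\ell(S)$.

### D. A Closed-Form Variant for Gaussian Mixtures

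The median of a general measure may be hard to compute. For regular tasks with known parameters, a mean can be used instead, with one additional threshold test per step.

Each task keeps an incumbent $z$ and a level $\bar h\ge\max\{h(z),\Delta\}$. An initial incumbent and a valid initial level $\bar h^0$ are part of the input. Define

$$\rho=4\sqrt{\bar h/m},\qquad\lambda=\frac1{1440\,\rho\sqrt\kappa},\qquad\psi(y)=2\lambda^2\|y-z\|^2+8\lambda^2\rho^2.\tag{16}$$

Algorithm 2 replaces lines 4–8 of Algorithm 1. If $w(\mathcal Y_k)=0$, we set $\bar x=z$.

**Algorithm 2** Closed-Form Step on Task $k$

```
1  x̄ ← mean of y_k under the weights exp(−ψ(y_k))·w(dy) on Y_k;
2  x ← projection of x̄ onto the ball with center z and radius 2ρ;
       θ(y) ← λ·(y − x);
3  if x ≠ x̄ then draw v, set s ← sign⟨z − x, v⟩, and apply (7);
4  else if f(x) ≤ β then mark task k as solved;
5  else if h(x) ≤ h̄/2 then z ← x and h̄ ← h̄/2;
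6  else draw v, obtain s from (4), and apply (7);
```

*Theorem 2:* Let $N_k$ count the reweighting steps of Algorithm 2 on task $k$. For any model, any selection rule, and any group $S$ of regular tasks,

$$\mathbb E\sum_{k\in S}\frac{N_k}{\kappa_k}\le69120\,\ell(S).$$

Each $k\in S$ is selected at most $N_k+\log_2(\bar h_k^0/\Delta_k)+1$ times. If $\mu$ is a mixture of $M$ possibly degenerate Gaussians, each carried by one group, a step takes $O(MK^3D^3)$ real arithmetic operations and elementary function evaluations.

*Proof:* Since $\|x-z\|\le2\rho$, we have $\psi\ge\|\theta\|^2$. The integral in (8) is a nonnegative multiple of $\langle b,\bar x-x\rangle$, which vanishes in line 6. In line 3, $b=\sqrt{2/\pi}\,(z-x)/(2\rho)$, while $\bar x-x$ is a positive multiple of $x-z$. So all steps on all tasks are balanced.

Now let $k\in S$. Line 5 preserves $\bar h\ge\max\{h(z),\Delta\}$, because $h(x)>\Delta$ there. It is therefore executed at most $\log_2(\bar h^0/\Delta)$ times, which bounds the number of selections.

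For $y\in G$, we have $f(y)-\min f\le\bar h$, and also $f(z)-\min f\le2\bar h$. Strong convexity gives $\|y-z\|\le(\sqrt2+2)\sqrt{\bar h/m}\le\rho$. Writing $c_0=1/1440$, we obtain

$$3\psi(y)\le30\lambda^2\rho^2=\frac{c_0}{48\kappa}.$$

In line 3, $\langle z-x,y-x\rangle\ge4\rho^2-2\rho^2$, so $\langle b,\theta(y)\rangle\ge\lambda\rho/2\ge c_0/(24\kappa)$. In line 6, $h(x)>\bar h/2$, and (5) gives

$$\langle b,\theta(y)\rangle\ge\frac\lambda4\sqrt{\frac{\bar h}{2L}}=\frac{\lambda\rho}{16\sqrt{2\kappa}}\ge\frac{c_0}{24\kappa}.$$

Every reweighting step thus has gain $c_0/(48\kappa)=1/(69120\kappa)$, and Lemma 3 applies.

Finally, both $e^{-\psi}$ and the multiplier in (7) are proportional to Gaussian likelihoods for $y_k$. The number of components is preserved, and the usual conditioning formulas update each weight, mean, and covariance in $O(K^3D^3)$ operations. ■

For one task and an arbitrary model, line 1 computes a posterior mean under isotropic Gaussian noise. Algorithm 2 then accesses the model only through one exact denoiser call per step.

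## V. Limits of Knowledge Transfer

### A. Can Another Solver Do Much Better?

*Definition 3 (Solver):* A *solver* for $S$ is a randomized procedure that adaptively asks yes/no questions about the tasks and may halt with an output in $(\mathbb R^D)^S$. Its number of questions is denoted by $Q$.

MFEA-II reads fitness only through ranks. With subpopulations of size $N$, it is a solver that asks $O(\log N)$ questions per evaluation, including a test for arrival in $G_k$.

*Lemma 4:* For every solver $\mathcal A$ there is a model $\mu_{\mathcal A}$ such that, on every instance and for every Borel set $U$,

$$\mu_{\mathcal A}(U)\ge\mathbb E\big[2^{-Q}\,\mathbf 1\{\mathcal A\text{ halts with output in }U\}\big].\tag{17}$$

*Proof:* Let $\mu_{\mathcal A}$ be the law of the output when all questions are answered by independent fair coins. Runs that do not halt contribute no mass. Fix the instance and the internal randomness of $\mathcal A$. If the true run halts after $Q$ questions, the coins reproduce it with probability $2^{-Q}$. Now average over the internal randomness. ■

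*Theorem 3:* Let $\mathcal A_1,\mathcal A_2,\dots$ be solvers for groups $S_1,S_2,\dots$, with positive weights satisfying $\sum_i\alpha_i\le1$. Run Algorithm 1 with $\mu=\sum_i\alpha_i\mu_{\mathcal A_i}$. The following holds on every instance and for every $i$. If the tasks in $S_i$ are regular, and $\mathcal A_i$ outputs a tuple in $G_{S_i}$ within $q$ questions with probability at least $1/2$, then

$$\mathbb E\sum_{k\in S_i}\frac{N_k}{\kappa_k}\le96\Big[(q+1)\ln2+\ln\frac1{\alpha_i}\Big].$$

*Proof:* By (17), $\mu_{\mathcal A_i}(G_{S_i})\ge2^{-q-1}$. Apply (3) and (14). ■

Running $M$ solvers side by side multiplies the cost of the best one by $M$. In Theorem 3, the size of the library enters only through an additive $\ln M$.

### B. The Cost of Multitasking on Random Tasks

Let $F=(f_1,\dots,f_K)$ be a random instance, jointly measurable in the outcome and in $x$, with arbitrary dependence between tasks. Assume that all tasks are regular, with nonrandom parameters and $\kappa_k\le\kappa$. Write $F_S=(f_k)_{k\in S}$, and define the joint rate-distortion function

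$$\mathcal R(S)=\inf\{I(F_S;Y):\ Y\in G_S\text{ almost surely}\},\tag{18}$$

where $I$ is mutual information in nats.

*Theorem 4:* Under these assumptions, the following hold for every group $S$.

1) Every solver that almost surely outputs a tuple in $G_S$ has $\mathbb EQ\ge\mathcal R(S)/\ln2$.
2) For every $Y$ admissible in (18), with law $P_Y$, Algorithm 1 with the model (15) satisfies
$$\mathbb E\sum_{k\in S}N_k\le96\kappa\big[I(F_S;Y)+\mathrm{KL}(P_Y\|\mu_S)+c(S)\big].\tag{19}$$
In particular, one model achieves $96\kappa[\mathcal R(S)+c(S)+1]$ for all groups at once.
3) Suppose that each $f_k$ ranges over finitely many functions with pairwise disjoint target sets. Then $\mathcal R(S)$ equals the joint entropy $H(F_S)$, and part 1 holds even for solvers that only reach $\prod_{k\in S}B_k$.

*Proof:* We use the standard identity

$$\mathbb E\,\mathrm{KL}(P_{Y|F_S}\|\nu)=I(F_S;Y)+\mathrm{KL}(P_Y\|\nu),\tag{20}$$

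whose last term is nonnegative when $\nu$ has mass at most one.

For part 1, given $F_S$, draw $Y$ from $\mu_{\mathcal A}$ conditioned on $G_S$. This set has positive mass almost surely by (17). Then (20), (17), and Jensen's inequality give

$$\mathcal R(S)\le I(F_S;Y)\le\mathbb E[-\ln\mu_{\mathcal A}(G_S)]\le(\ln2)\,\mathbb EQ.$$

For part 2, the conditional law $P_{Y|F_S}$ is carried by $G_S$, so $-\ln\mu_S(G_S)\le\mathrm{KL}(P_{Y|F_S}\|\mu_S)$. Apply (14) and (3) to each instance, average, and use (20). For the last assertion, let each $\mu_S$ be the law of a $Y$ that comes within one of the infimum in (18).

For part 3, any tuple of target points determines $F_S$, so its mutual information with $F_S$ is $H(F_S)$. The proof of part 1 applies unchanged with $B_k$ in place of $G_k$. ■

In the setting of part 3, solving the tasks in isolation takes at least $\sum_kH(f_k)/\ln2$ questions. Solving them together, with a model carried by the full group, takes at most $96\kappa H(F)$ expected comparisons. Moreover, (19) gives the likelihood criterion of [2] an operational counterpart: each nat of divergence from the law of good solutions adds at most $96\kappa$ comparisons to the bound.

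A term such as $c(S)$ cannot be avoided. Let $K$ be a square, and let each task be drawn independently and uniformly from $\sqrt K$ sphere functions with disjoint targets. By part 3, solving all tasks takes at least $\frac12K\log_2K$ expected questions. Yet every instance splits into at most $\sqrt K$ groups of identical tasks, and a known group of this kind needs only $O(\log K)$ questions. The overhead therefore cannot be $o(|S|\log K)$ uniformly over groups.

### C. Is the Condition Number Necessary?

In the next theorem, a *query* names up to two points and asks any yes/no question about the objective values at the points named so far. This includes comparisons, target tests, and the threshold tests of Algorithm 2.

*Theorem 5:* Let $\kappa\ge128$, $M\ge\kappa^5$, and $D\ge5\kappa^2\ln M$. There are $M$ known points in $\mathbb R^D$ and a finite family of regular tasks with parameters $(1,\kappa,-\frac1{16},\frac1{16})$ such that the following hold.

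1) The elite set of every task contains one of the $M$ points.
2) Every randomized algorithm making at most $(\kappa\log_2M)/2560$ queries fails, on some task of the family, to output a target point with probability at least $1/2$.

For the uniform model on these points, $\ell\le\ln M$. Hence (14) is optimal up to an absolute constant.

*Proof:* We hide the good point among order $\kappa$ decoys, each of which takes order $\log M$ queries to locate.

*Construction.* Choose unit vectors $a_1,\dots,a_M$ with $|\langle a_i,a_j\rangle|\le1/\kappa$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, since by Hoeffding's inequality each pair fails with probability at most $2e^{-D/(2\kappa^2)}\le2M^{-5/2}$. The $M$ known points are the $a_j/2$.

Put $J=\lfloor\kappa/64\rfloor$ and $n=\lfloor M/J\rfloor$. Then $J\ge\max\{2,\kappa/128\}$ and $n\ge M^{4/5}\ge\kappa^4\ge2^{28}$. Fix $J$ disjoint blocks of $n$ indices. Let $V$ contain one independent uniform index from each block, and let $i$ be uniform in $V$. The vector $d=\sum_{j\in V}a_j$ satisfies

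$$\|d\|^2\le2J,\qquad\langle d,a_i\rangle\ge3/4.\tag{21}$$

Let $C$ be the closed ball of radius $\sqrt{2J}$ about the origin, and let $C'=\{g\in C:\langle g-d,a_i\rangle\le-1/2\}$. By (21), $d\in C$ and $d-a_i/2\in C'$. For $E\in\{C,C'\}$, define

$$\phi_E(x)=\frac{\|x\|^2}2+\max_{g\in E}\Big[\langle g-d,x\rangle-\frac{\|g\|^2}{2(\kappa-1)}\Big].\tag{22}$$

The maximum is the smoothing of [22]. It is attained at the projection of $(\kappa-1)x$ onto $E$, and is a convex function of $x$ whose gradient is that projection minus $d$. Projections are nonexpansive, so $\phi_E$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. The task is $f=\phi_{C'}$. The auxiliary function $\phi_C$ depends on $V$ but not on $i$.

On $C$, the subtracted term in (22) is at most $J/(\kappa-1)\le1/32$. Taking $g=d$ and $g=d-a_i/2$, respectively, and then using the definition of $C'$, we get

$$\phi_C\ge-\frac1{32},\qquad f\ge-\frac18-\frac1{32},\qquad f(a_i/2)\le\frac18-\frac14=-\frac18.\tag{23}$$

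Thus $f$ is regular with the stated parameters, and $a_i/2\in G$.

*What a point reveals.* Let $\Pi(x)$ be the projection of $(\kappa-1)x$ onto $C$. Say that $x$ *exposes* $j$ if $\langle\Pi(x),a_j\rangle>1/4$. This notion does not depend on $V$ or $i$. If $x$ does not expose $i$, then $\Pi(x)\in C'$ by (21), and so

$$f(x)=\phi_C(x)\ge-\frac1{32}>\beta.\tag{24}$$

If $x$ exposes $t$ indices, summing their inequalities and applying Cauchy–Schwarz gives

$$t^2/16\le2J(t+t^2/\kappa)\le2Jt+t^2/32.$$

Hence each point exposes at most $64J$ indices.

*Counting.* Let $q=\lfloor(J/16)\log_2n\rfloor$. Since $(J/16)\log_2n\ge(\kappa\log_2M)/2560$, the algorithm makes at most $q$ queries. Fix its internal randomness and run it on $\phi_C$, stopping after at most $q$ queries. There are at most $2^q$ possible answer sequences. Each determines at most $2q+1$ points, including the output, and hence a set $U$ of at most $64J(2q+1)$ exposed indices.

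For fixed $U$, the variable $|U\cap V|$ is a sum of independent indicators with mean at most $|U|/n$. The Chernoff bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ gives

$$\Pr\big(|U\cap V|\ge J/4\big)\le\Big(\frac{256e(2q+1)}n\Big)^{J/4}\le n^{-J/8}.$$

The last step uses $2q+1\le(J/4)\log_2n$, $64J\le\kappa\le n^{1/4}$, and $e\log_2n\le n^{1/4}$.

By a union bound, the set $U$ of the actual run contains at least $J/4$ elements of $V$ with probability at most $2^qn^{-J/8}\le n^{-J/16}\le1/4$. Given $V$, this run is determined and $i$ is uniform in $V$. Therefore $\Pr(i\in U)\le1/4+1/4$.

When $i\notin U$, (24) shows by induction that the run on $f$ coincides with the run on $\phi_C$, and that its output misses the target. Averaging over the internal randomness completes the proof. ■

## VI. Analytical Case Studies

In Sections VI-A to VI-C, the tasks in $S$ are regular with common $m$, $L$, and $\Delta$, and $\min f_k=\beta_k-2\Delta$. Each $G_k$ then contains the ball of radius $\varepsilon=\sqrt{2\Delta/L}$ about the optimum $x_k^*$. We assume $\|x_k^*\|\le R$, where $R\ge\varepsilon$ is known. The landscapes need not otherwise resemble one another.

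By (3), one model achieves all the bounds below, with a constant added to $\ell(S)$. The bounds in Sections VI-B and VI-C concern comparisons, not computation.

### A. Selection Among Many Sources

Suppose that one of $M$ stored solutions is $\Delta$-optimal for a new task. Trying them in turn can take $M$ evaluations. With the uniform model on them, Algorithm 1 finds a $2\Delta$-optimal point in $O(\kappa\log M)$ expected comparisons. Point masses are degenerate Gaussians, so Theorem 2 gives a polynomial-time version.

### B. Hidden Clusters of Tasks

Suppose that each optimum in $S$ lies within $\varepsilon/2$ of one of $n\le|S|$ centers. Take any spanning tree on these centers and the origin, with edge lengths $d_1,\dots,d_n$. One model, which knows none of these objects, satisfies

$$\ell(S)\le(D+1)\sum_{i=1}^n\ln\Big(4+\frac{4d_i}\varepsilon\Big)+5|S|\ln K.\tag{25}$$

To see this, root the tree at the origin and list parents before children. The model draws $S$ with probability $\pi_S$. It then guesses uniformly the number $n$, the parent of each center, and the center of each task. All these choices are right with probability at least $K^{-5|S|}$.

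For each center, the model draws $j\ge0$ with probability $2^{-j-1}$ and samples uniformly from the ball of radius $2^j\varepsilon$ about the sampled parent. Suppose that the sampled parent is within $\varepsilon/2$ of the true one, and consider the least $j$ with $2^j\ge1+d_i/\varepsilon$. The new sample lands within $\varepsilon/2$ of its center with probability at least

$$2^{-(j+1)(D+1)}\ge(4+4d_i/\varepsilon)^{-(D+1)}.$$

Proposing for each task its sampled center proves (25).

For $n=1$, select each unsolved task once per generation. By (14), the expected number of generations to solve a member of $S$, averaged over $S$, is

$$1+O\Big(\kappa\Big[\frac{D\ln(2R/\varepsilon)}{|S|}+\ln K\Big]\Big).$$

An isolated sphere function with unknown optimum can require $\Omega(D\ln(R/3\varepsilon))$ questions, by Theorem 4 applied to a $3\varepsilon$-packing. For bounded $\kappa$ and $R\ge6\varepsilon$, a hidden cluster thus obtains a speedup linear in its size until the $\ln K$ term dominates.

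### C. Related Tasks With Distant Optima

Suppose that the optima in $S$ lie in an unknown subspace of dimension $n\ge1$. They may be so far apart that no solution of one task is good for another. Write $x_k^*=Ut_k$, where $U$ has $n$ orthonormal columns.

Let the model draw $S$ as before and $n$ uniformly from $\{1,\dots,D\}$. It draws the columns of $\hat U$ uniformly from the ball of radius $2$, draws each $\hat t_k$ uniformly from the ball of radius $2R$ in $\mathbb R^n$, and proposes $\hat U\hat t_k$. If every column is within $\varepsilon/(4R\sqrt n)$ of the truth and every $\hat t_k$ is within $\varepsilon/2$, then

$$\|\hat U\hat t_k-x_k^*\|\le\|\hat U-U\|_F\|\hat t_k\|+\|\hat t_k-t_k\|\le\varepsilon.$$

Comparing volumes gives

$$\ell(S)\le n(D+|S|)\ln\frac{8R\sqrt n}\varepsilon+\ln D+c(S).$$

For $|S|\ge D$, the cost per task is therefore of order $\kappa n$, up to logarithmic factors.

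### D. Multimodal Benchmark Functions

Theorem 1 also covers the shifted and rotated Rastrigin and Griewank functions, which form the first benchmark pair in [2]. We take them on all of $\mathbb R^D$, because the mutation strengths used here exceed the customary boxes.

*Lemma 5:* Let $f(x)=a\|z\|^2+\varphi(z)$, where $a>0$, $z=O(x-x^*)$, and $O$ is orthogonal. Suppose that $\mathbb E|\varphi(z+\sigma v)-\varphi(z-\sigma v)|\le\Lambda\|z\|$ for all $z$, and that $\sigma\ge2\Lambda/a$. If $G$ and $B$ are the balls of radii $\varepsilon$ and $5\varepsilon$ about $x^*$, the task is $\frac14$-guided.

*Proof:* By rotation invariance, assume $O=I_D$ and $x^*=0$. The difference compared in (4) is $P+P'$, where $P=4a\sigma\langle z,v\rangle$ and $\mathbb E|P'|\le\Lambda\|z\|$. If $-sP\ne|P|$, then $|P|\le|P'|$. So $-sP\ge|P|-2|P'|$ always, and

$$\langle b,-z\rangle\ge\Big(\sqrt{2/\pi}-\frac\Lambda{2a\sigma}\Big)\|z\|\ge\frac{\|z\|}2.$$

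For $\|y\|\le\varepsilon\le\|z\|/5$, this gives $\langle b,y-z\rangle\ge0.3\|z\|\ge\|y-z\|/4$. ■

For Rastrigin, $a=1$ and $P'=20\sum_i\sin(2\pi z_i)\sin(2\pi\sigma v_i)$. The terms are independent with mean zero, so $\Lambda=40\pi$ suffices. For Griewank, $a=1/4000$, and $\varphi(z)=1-\prod_i\cos(z_i/\sqrt i)$ is even and $1$-Lipschitz, so $\Lambda=2$ suffices.

A group of such tasks is therefore solved to distance $5\varepsilon$ with at most $192\,\ell(S)$ expected comparisons. The bounds on $\ell(S)$ in Sections VI-B and VI-C apply unchanged.

## VII. Conclusion

We studied what a probabilistic model is worth to a multitasking optimizer. For smooth strongly convex tasks with known curvature bounds and a target test, and allowing a factor of two in accuracy, there are two main findings.

1) Reweighting a model solves every group of tasks with $O(\kappa)$ comparisons per nat of its joint description length, regardless of the other tasks. The factor $\kappa$ is necessary in the worst case, in sufficiently high dimension.
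2) Every solver based on yes/no questions defines such a model. Description length therefore captures, up to that factor, everything that rank-based transfer can achieve on these tasks.

These results do not determine the runtime of MFEA-II itself, and we report no experiments. The lower bounds do not cover algorithms that read exact real fitness values. Extensions to constrained and combinatorial spaces remain open, as does the computational cost of models that range over exponentially many groups.

## References

[1] A. Gupta, Y.-S. Ong, and L. Feng, "Multifactorial evolution: Toward evolutionary multitasking," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 343–357, 2016.

[2] K. K. Bali, Y.-S. Ong, A. Gupta, and P. S. Tan, "Multifactorial evolutionary algorithm with online transfer parameter estimation: MFEA-II," *IEEE Trans. Evol. Comput.*, vol. 24, no. 1, pp. 69–83, 2020.

[3] B. Da, A. Gupta, and Y.-S. Ong, "Curbing negative influences online for seamless transfer evolutionary optimization," *IEEE Trans. Cybern.*, vol. 49, no. 12, 2019.

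[4] L. Bai, W. Lin, A. Gupta, and Y.-S. Ong, "From multitask gradient descent to gradient-free evolutionary multitasking: A proof of faster convergence," *IEEE Trans. Cybern.*, vol. 52, no. 8, 2022.

[5] E. O. Scott and K. A. De Jong, "First complexity results for evolutionary knowledge transfer," in *Proc. FOGA*, 2023.

[6] X. Xue, L. Feng, Y. Feng, R. Liu, K. Zhang, and K. C. Tan, "A theoretical analysis of analogy-based evolutionary transfer optimization," arXiv:2503.21156, 2025.

[7] J. Lengler, A. Neumann, and F. Neumann, "Runtime analysis of evolutionary multitasking for classical benchmark problems," in *Proc. GECCO*, 2025.

[8] L. Wigney and F. Neumann, "Analysis of multitasking Pareto optimization for monotone submodular problems," arXiv:2604.15068, 2026.

[9] K. G. Jamieson, R. D. Nowak, and B. Recht, "Query complexity of derivative-free optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2012.

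[10] A. Saha, T. Koren, and Y. Mansour, "Dueling convex optimization," in *Proc. ICML*, 2021.

[11] P. Richtárik and A. Mahran, "Near-optimal smooth convex optimization with a comparison oracle," arXiv:2611.29533, 2026.

[12] Y. Wang, S. Du, S. Balakrishnan, and A. Singh, "Stochastic zeroth-order optimization in high dimensions," in *Proc. AISTATS*, 2018.

[13] A. Ryabchenko, J. Qian, and W. Mou, "Adaptively incorporating directional hints into zeroth-order optimization," arXiv:2609.08277, 2026.

[14] V. Srinivas and A. Blum, "Competitive strategies to use 'warm start' algorithms with predictions," arXiv:2405.03661, 2024.

[15] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," in *Proc. ICML*, 2021.

[16] M. Dinitz *et al.*, "Binary search with distributional predictions," in *Proc. Adv. Neural Inf. Process. Syst.*, 2024.

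[17] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal, "Deterministic and probabilistic binary search in graphs," in *Proc. STOC*, 2016.

[18] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[19] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[20] O. Teytaud and S. Gelly, "General lower bounds for evolutionary algorithms," in *Proc. PPSN*, 2006.

[21] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, 2002.

[22] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, no. 1, pp. 127–152, 2005.
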